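# Optimal Low-Bias Private Sparse Release with Poisson–Gamma Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private release of a statistic with at most $s$ nonzero entries, each of sensitivity one. When the support is public, Gaussian noise of standard deviation $\sigma\sim\sqrt{2s\log(1/\delta)}/\varepsilon$ gives an unbiased release. The sparse covariance estimator of Zhang (2026) handles an unknown support with bias much smaller than $\sigma$ and noise $\widetilde O(\sigma)$. We determine the exact cost of such a release: with bias $o(\sigma)$, the optimal root mean squared error is $(3+o(1))\sigma$. The same constant is optimal when the output must keep zeros at zero, or must be nonnegative. Beyond the second moment the cost becomes polynomial: at bias $b$, the optimal $L_p$ error is $\Theta_p(\sigma(\sigma/b)^{1-2/p})$.

One mechanism attains all these bounds. It replaces each entry by a Poisson number of gamma-distributed jumps. The lower bound combines a tracing inequality with a sharp constant and a Cramér–Rao argument averaged over scales. Applied to sparse covariance estimation, the mechanism lowers the exponent of the logarithmic overhead in Zhang's privacy term from $9/2$ to $2$.

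## 1 Introduction

Released statistics are often added together. A table is summed over regions, and a covariance matrix is multiplied by a vector. In a sum of $k$ entries, independent centered errors grow like $\sqrt k$, while biases can grow like $k$. A useful release therefore needs its bias to be well below its noise level.

For a sparse statistic with unknown support, privacy makes this difficult. Perturbing every position is unbiased, but the error then grows with the ambient dimension. Thresholding and private selection avoid that growth by discarding entries below the noise level, so their bias is as large as their noise.

This difficulty is central to private covariance estimation. For $d\times d$ matrices with $k$ nonzeros per row and operator-norm error $\alpha$, the selection-based estimator of Kumar et al. (2026) has privacy term $\widetilde O(k^{3/2}\sqrt d/(\alpha\varepsilon))$. Zhang (2026) reduces it to $\widetilde O(k\sqrt d/(\alpha\varepsilon))$ using random threshold tests at many scales. Viewed entry by entry, that mechanism is a noise channel with three properties:

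- zeros stay zero;
- the bias is about $\sqrt k$ times smaller than the noise;
- the noise is within logarithmic factors of what the Gaussian mechanism needs on a known support.

It achieves this by reporting small entries rarely and with large weights. We ask: *What is the best such channel? Can it match the Gaussian mechanism, and are the large weights necessary?*

**Our contribution.** Let the statistic have $N$ entries, at most $s$ of them nonzero, and let $\sigma$ be the Gaussian noise level for a known support.

Theorem 1 shows that, when $N/s\to\infty$ and the bias is $o(\sigma)$, the optimal root mean squared error is
$$(3+o(1))\,\sigma .$$
No logarithmic loss is needed, but a factor of nine in variance is unavoidable. The same answer holds for every $N\ge s$ if the release must preserve zeros or nonnegativity.

Theorem 2 gives the optimal $L_p$ error for each $p\ge2$ as a function of the bias. In particular, a zero-preserving release with bias $b$ must sometimes err by order $\sigma^2/b$. Up to logarithms, this is the size of Zhang's largest weight.

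Theorem 3 returns to covariance estimation and improves Zhang's sample bound.

The lower bounds concern mechanisms that see the data through a statistic of bounded entrywise sensitivity, as Zhang's mechanism does. They allow arbitrary dependence between output coordinates.

**Technical ingredients.** A heuristic scalar calculation explains the constant. Suppose that an output $Y$ has mean $a>0$, second moment $v(a)$ and Fisher information $I(a)$, and put $\pi(a)=\Pr(Y\ne0)$. The Cramér–Rao inequality for the statistic $\frac4a\mathbf 1\{Y\neq0\}-\frac3vY$ gives
$$I(a)\ \ge\ \frac9{v(a)}+8\,\frac{d}{d\log a}\,\frac{\pi(a)}{a^2}.$$
If $\pi(0)=0$ and $I$ is bounded, then $\pi(a)/a^2$ is bounded. The last term then averages to zero over many scales. Three ingredients turn this calculation into a theorem.

(i) **An extremal channel.** A Poisson number of gamma jumps of shape two has constant variance $V$. The jump process has Fisher information exactly $9/V$ at every amplitude.

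(ii) **Tracing with a sharp constant.** An exponentially tilted sign-flip test converts $(\varepsilon,\delta)$-privacy into a Cramér–Rao inequality with the Gaussian constant.

(iii) **A prior spread over scales.** An almost log-uniform prior cancels the derivative term without any smoothness assumption on the mechanism.

**Related work.** The idea of reporting an entry of size $a$ at a rate proportional to $a^2$, with weight proportional to $1/a$, is Zhang's. So is the reduction of operator-norm error to entrywise bias and variance, which we reuse in Theorem 3.

Balcer and Vadhan (2019) prove lower bounds for sparse histogram outputs, and Abowd et al. (2021) for nonnegative ones. In their histogram settings a record affects few cells, whereas here it may affect all of them. Kamath et al. (2025) and Nikolov and Tang (2024) study unbiased private mean estimation. Dong, Su and Zhang (2021) derive a Cramér–Rao uncertainty principle for additive noise, and Wei et al. (2026) study the asymptotic optimality of Gaussian noise.

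Our lower bounds belong to the fingerprinting tradition (Bun et al., 2014; Steinke and Ullman, 2016). They use integration by parts as in the van Trees inequality (Gill and Levit, 1995). The principle that very small risk at one point forces larger risk nearby is classical (Brown and Low, 1996), as are compound Poisson–gamma laws (Jørgensen, 1987). To our knowledge, their optimality for private release and the constant three are new.

## 2 Preliminaries

**Private sparse release.** Let $\mathcal X_s$ be the set of vectors in $\mathbb R^N$ with at most $s$ nonzero entries, where $1\le s\le N$. We assume $0<\varepsilon\le1$ and $0<\delta\le1/10$, and set
$$\Lambda=\log(4/\delta),\qquad \sigma=\sqrt{2s\Lambda}/\varepsilon .$$

**Definition 1 (Privacy).** Two laws $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ for every event $E$, and vice versa. A randomized map $\mathcal M:\mathbb R^N\to\mathbb R^N$ is *private* if $\mathcal M(x)$ and $\mathcal M(x')$ are $(\varepsilon,\delta)$-close whenever $\|x-x'\|_\infty\le1$.

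Applying a private map to a statistic of entrywise sensitivity one gives an $(\varepsilon,\delta)$-differentially private algorithm.

**Accuracy objective.** Define
$$\operatorname{bias}(\mathcal M)=\sup_{x\in\mathcal X_s}\|\mathbb E\mathcal M(x)-x\|_\infty,\qquad
R_p(\mathcal M)=\sup_{x\in\mathcal X_s}\Big(\frac1s\,\mathbb E\|\mathcal M(x)-x\|_p^p\Big)^{1/p}.$$
We call $\mathcal M$ *zero-preserving* if $x_i=0$ implies $\mathcal M(x)_i=0$ almost surely. We call it *nonnegative* if $x\ge0$ implies $\mathcal M(x)\ge0$ almost surely. On a public support, the Gaussian mechanism has zero bias and error $(1+o(1))\sigma$ as $\delta\to0$.

**Additional notation.** We write $z_+=\max\{z,0\}$. The $(s+1)$-st largest magnitude in $x$ is $|x|_{(s+1)}$, taken to be zero if $N=s$. The Rényi divergence of order $\omega>1$ is $D_\omega$. By Mironov (2017, Proposition 3), two laws with $D_\omega\le r$ in both directions are
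$$\big(r+\Lambda/(\omega-1),\ \delta/4\big)\text{-close}.\tag{1}$$

## 3 The Poisson–gamma mechanism

The mechanism has three tuning parameters: a slack $\eta\in(0,1/4]$, a floor $\tau_0\ge0$ and a jump cap $W\in(0,\infty]$. With $C_0$ the universal constant of Lemma 2, set
$$\varepsilon_1=(1-\eta)\varepsilon,\qquad \omega=1+\frac{2\Lambda}{\varepsilon_1},\qquad h=\frac\omega\eta,\qquad V=\frac{9(1+C_0\eta)\,\omega s}{\varepsilon_1},$$
$$\tau=\tau_0+h+1,\qquad \tau_1=\tau+1+h\big(\Lambda+\log(1/\eta)\big).$$
Thus
$$V=9\sigma^2\big(1+O(\eta+1/\Lambda)\big),\qquad \tau_1=\tau_0+O\Big(\frac{\Lambda(\Lambda+\log(1/\eta))}{\eta\varepsilon}\Big).\tag{2}$$

> **Algorithm 1: Poisson–gamma release of $x\in\mathbb R^N$**
> 1. Draw $Z_0$ with density proportional to $e^{-\eta\varepsilon|z|}$ on $[-h/2,h/2]$.
> 2. If $|x|_{(s+1)}+Z_0>\tau_0+h/2$, return $0$.
> 3. For each $i$, draw an independent Poisson process $\Pi_i$ on $(0,\infty)$ with intensity $\lambda_{\theta(|x_i|)}$, defined in (3) and (4).
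> 4. Return $\mathcal M(x)_i=\operatorname{sign}(x_i)\sum_{y\in\Pi_i,\ y\le W}y$ for each $i$.

**Stage I: Sparsity test.** Steps 1 and 2 are a propose-test-release step (Dwork and Lei, 2009). The test always passes if $|x|_{(s+1)}\le\tau_0$, and always fails if $|x|_{(s+1)}>\tau_0+h$. It protects dense inputs and selects no coordinates.

**Stage II: Random jumps.** For $\theta\ge0$, define
$$\lambda_\theta(y)=\frac{27\,\theta^4}{2V^3}\;y\,e^{-3\theta y/V},\qquad y>0.\tag{3}$$
The number of jumps is Poisson with mean $3\theta^2/(2V)$. Each jump is gamma with shape $2$ and scale $V/(3\theta)$. For $\theta>0$, their sum has mean $\theta$ and variance $V$. For $\theta=0$ there are no jumps.

The amplitude is switched on gradually:
$$\theta(u)=\begin{cases}0,&u\le\tau,\\ h\,e^{(u-\tau_1)/h},&\tau<u\le\tau_1,\\ h+u-\tau_1,&u>\tau_1.\end{cases}\tag{4}$$
We have $0\le u-\theta(u)\le\tau_1$ for all $u\ge0$, and $\theta(\tau+1)=\omega\delta/4$. On $(\tau,\infty)$, the function $\theta$ is $1$-Lipschitz and $\log\theta$ is $(1/h)$-Lipschitz.

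## 4 Analysis of Error and Privacy

We begin with the three main statements. For every choice of its parameters, Algorithm 1 is zero-preserving and nonnegative by construction, and private by Section 4.2.

**Theorem 1 (The constant three).** *Fix $\varepsilon$, and consider a sequence of problems with $\delta\to0$ and $\Lambda^3=o(s)$.*

*(a) For any $N\ge s$, Algorithm 1 can be tuned to have bias $o(\sigma)$ and $R_2\le(3+o(1))\sigma$.*

*(b) Let $\mathcal M$ be private with bias $o(\sigma)$. Suppose that $N/s\to\infty$, or $\mathcal M$ is zero-preserving, or $\mathcal M$ is nonnegative. Then $R_2(\mathcal M)\ge(3-o(1))\sigma$.*

**Theorem 2 (Higher moments).** *There are universal constants $c,C>0$ with the following property. Let $2\le p<\infty$, $\delta\le(\varepsilon/s)^2$ and $C\Lambda^2/\varepsilon\le b\le c\sigma$.*

*(a) Algorithm 1 can be tuned to have bias at most $b$ and $R_p\le C_p\,\sigma(\sigma/b)^{1-2/p}$, where $C_p$ depends only on $p$.*

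*(b) Let $\mathcal M$ be private with bias at most $b$. If $N\ge s^{p+3}$ or $\mathcal M$ is zero-preserving, then $R_p(\mathcal M)\ge c\,\sigma(\sigma/b)^{1-2/p}$.*

Letting $p\to\infty$ in (b) shows that any almost-sure bound on the entrywise error of a zero-preserving mechanism is at least $c\sigma^2/b$.

**Theorem 3 (Sparse covariance).** *Let $\alpha\in(0,1/4]$, $\beta\in(0,1/10]$ and $H=\log(4d/\beta)$. There is an estimator $\widehat\Sigma$, $(\varepsilon,\delta)$-differentially private on all datasets under replacement of one record, with the following guarantee. Suppose that the records are $n$ independent copies of a mean-zero $X\in\mathbb R^d$ with $\mathbb Ee^{\langle u,X\rangle}\le e^{\|u\|_2^2/2}$ for all $u$, and that $\Sigma=\mathbb EXX^\top$ has at most $k$ nonzeros per row. If*
$$n\ge C\left[\frac{k^2H}{\alpha^2}+\frac{k\log(k/\alpha)}{\alpha\varepsilon}\Big(\sqrt{d\,\Lambda H}+\Lambda^2\Big)\right]$$
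*for a universal constant $C$, then $\|\widehat\Sigma-\Sigma\|_{\rm op}\le\alpha$ with probability at least $1-\beta$.*

For $\Lambda^3\le d$, this privacy term is smaller than that of Zhang (2026, Theorem 1) by a factor of order at least $\log(nd/\beta)\log(d/(\beta\delta))\sqrt{\log(k/\alpha)}$.

The supporting lemmas are proved in Appendices A and B.

### 4.1 Upper bounds on the error

**Proof of Theorem 1(a).** Take $\tau_0=0$ and $W=\infty$. Since $\Lambda^2/\varepsilon=o(\sigma)$, we can let $\eta\to0$ slowly enough that $\tau_1=o(\sigma)$. Lemma 1 and (2) give bias at most $\tau_1$ and $R_2^2\le V+\tau_1^2=(9+o(1))\sigma^2$. ∎

**Proof of Theorem 2(a).** Take $\tau_0=0$, $\eta=1/4$ and $W=2V/b$. Then $\tau_1\le b/2$ and $W^2\ge V$. Lemma 1 gives bias at most $b$ and $R_p\le b+(C_pVW^{p-2})^{1/p}$. The claim follows from $V=\Theta(\sigma^2)$. ∎

**Proof of Theorem 3.** Let $B=2\log(128k/\alpha)$. For $i\le j$, let $S_{ij}$ be the sample average of the products $X_iX_j$, each clipped to $[-B,B]$. Every entry has sensitivity $\Delta=2B/n$. Apply Algorithm 1 to $x=S/\Delta$ with
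$$N=\tfrac{d(d+1)}2,\quad s=\min\{dk,N\},\quad \eta=\tfrac14,\quad \tau_0=\frac{\alpha}{8k\Delta},\quad W=\sqrt{kV/H}.$$
Let $\widehat\Sigma$ be the symmetric matrix with upper triangle $\Delta\mathcal M(x)$. It inherits privacy from $\mathcal M$.

Since $\Pr(|X_iX_j|>t)\le4e^{-t/2}$, clipping changes each mean by at most $8e^{-B/2}=\alpha/(16k)$. The clipped products have bounded sub-exponential norm. Bernstein's inequality therefore gives $\max_{i,j}|S_{ij}-\Sigma_{ij}|\le\alpha/(8k)$ with probability at least $1-\beta/2$.

Condition on such an $S$. The test passes, and $\widehat\Sigma$ vanishes off the support of $\Sigma$. Bounding the operator norm by the largest absolute row sum, Lemma 1 gives
$$\|\mathbb E[\widehat\Sigma\mid S]-\Sigma\|_{\rm op}\le\frac\alpha8+k\Delta\Big(\tau_1+\frac VW\Big)\le\frac\alpha4+O\Big(\frac{k\Delta\Lambda^2}\varepsilon\Big)+\Delta\sqrt{kVH}.$$
By Lemma 3, the fluctuation around this mean has norm at most $3\Delta\sqrt{kVH}$, except with probability $\beta/2$. Finally, $V=O(dk\Lambda/\varepsilon^2)$, so the assumption on $n$ makes the total at most $\alpha$. ∎

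### 4.2 The privacy guarantee

Fix $x,x'$ with $\|x-x'\|_\infty\le1$.

**The test.** The statistic $|x|_{(s+1)}$ changes by at most one. The two shifted noise densities have ratio at most $e^{\eta\varepsilon}$, except on an end interval of length at most one. Since $\eta\varepsilon h/2\ge\Lambda$, that interval has mass at most
$$\frac{(e^{\eta\varepsilon}-1)\,e^{-\eta\varepsilon h/2}}{2(1-e^{-\eta\varepsilon h/2})}\le\frac\delta4 .$$
The test outcomes are thus $(\eta\varepsilon,\delta/4)$-close.

If the test always fails on both inputs, we are done. Otherwise we may assume $|x|_{(s+1)}\le\tau_0+h$. There is then a set $I$ of $s$ coordinates outside which $|x_i|,|x_i'|\le\tau$. No jumps occur outside $I$ under either input.

**Coordinates active on both inputs.** Let $I_1=\{i\in I:|x_i|,|x'_i|>\tau\}$. On $I_1$ the signs agree. The amplitudes differ by at most $1$, and their logarithms by at most $\eta/\omega$. By Lemma 2 and independence, the two laws of $(\Pi_i)_{i\in I_1}$ satisfy
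$$D_\omega\le s\cdot\frac{9(1+C_0\eta)\omega}{2V}=\frac{\varepsilon_1}2$$
in both directions. By (1), they are $(\varepsilon_1,\delta/4)$-close.

**The remaining coordinates.** On $I\setminus I_1$, both magnitudes are at most $\tau+1$. Under either input, the probability of any jump there is at most
$$s\cdot\frac{3(\omega\delta/4)^2}{2V}\le\frac{\omega\varepsilon_1\delta^2}{96}\le\frac{\Lambda\delta^2}{32}\le\frac\delta{32}.$$
This adds at most $(1+e)\delta/32$ to the additive parameter. The full collections of signed jumps are therefore $(\varepsilon_1,\delta/2)$-close. Composing with the test and postprocessing proves that Algorithm 1 is private. ∎

### 4.3 Lower bounds on the error

**Planting a vector.** Choose $s$ disjoint blocks of $\lfloor N/s\rfloor$ coordinates, and an independent uniform position $J_i$ in block $i$. Given $v\in[0,\infty)^s$, independent of $J$, put
$$x=\sum_iv_ie_{J_i},\qquad Y_i=\mathcal M(x)_{J_i}.$$
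If $v_i=0$, then $x$ vanishes on block $i$ and does not depend on $J_i$. Averaging over $J_i$ and summing over blocks gives
$$\mathbb E\sum_i|Y_i|^p\,\mathbf 1\{v_i=0\}\le\frac{sR_p^p}{\lfloor N/s\rfloor}.\tag{5}$$
Below, $\xi^{(1)},\dots,\xi^{(m)}$ are independent and uniform on $\{\pm1\}^s$. We write $T=\sum_j\xi^{(j)}$ and $G=T/\sqrt m$.

**Proof of Theorem 1(b).** Put $R=R_2^2/\sigma^2$. We may assume $R\le9$. Fix $\kappa\in(0,1)$. Lemma 5 provides a smooth, compactly supported density $\mu$ and a weight $\phi\ge0$ such that
$$\int\mu\phi\,z_+\,dz\ge4-2\kappa,\qquad \Psi:=-2(\mu\phi)'-\mu\phi^2-\tfrac23z_+\mu\phi\ \ge0\ \text{ on }[0,\infty).\tag{6}$$
Fix $\zeta\in(0,1)$. Constants in $O(\zeta)$ may depend on $\mu$ and $\phi$, and $o(1)$ refers to the limit with $\kappa,\zeta$ fixed.

Take $m=\lceil4\zeta^2\sigma^2\rceil$. Draw independent $a_i\sim\mu$ and plant
$$v_i=\sigma(A_i)_+,\qquad A_i=a_i+\zeta G_i .$$
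Changing $T$ by at most $2$ in each coordinate changes $v$ by at most $1$ in each coordinate. Define
$$y_i=Y_i/\sigma,\qquad \chi_i=\mathbf 1\{y_i>\zeta\},\qquad f_i=\phi(a_i)\chi_i-\tfrac13\big(y_i-(a_i)_+\big).$$
Write $\overline{\mathbb E}$ for expectation averaged over $i$, and omit the index. We have $\overline{\mathbb E}(y-A_+)^2\le R$, so $\overline{\mathbb E}f^2=O(1)$. Lemma 4 with side information $(a,J)$, together with $2\sqrt r\le1+r$, gives
$$\frac2\zeta\,\overline{\mathbb E}[fG]\le1+\overline{\mathbb E}f^2+o(1).\tag{7}$$

*The reporting probability.* Let $\pi(z)=\frac1s\sum_i\Pr(\chi_i=1\mid A_i=z)$. The output depends on $(a_i,G_i)$ only through $A_i$. Hence, for a bounded function $\varphi$ and $r\in\{0,1\}$,
$$\overline{\mathbb E}[\varphi(a)\chi G^r]=\int\pi(z)\,\mathbb E\big[G_1^r\,(\mu\varphi)(z-\zeta G_1)\big]\,dz .$$
Apply Taylor's formula in $L^1(dz)$, using $0\le\pi\le1$, $\mathbb EG_1=0$, $\mathbb EG_1^2=1$ and $\mathbb EG_1^4\le3$. This gives
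$$\frac1\zeta\overline{\mathbb E}[\phi(a)\chi G]=-\int\pi\,(\mu\phi)'+O(\zeta),\qquad
\overline{\mathbb E}[\varphi(a)\chi]=\int\pi\mu\varphi+O(\zeta)\tag{8}$$
for $\varphi=\phi^2$ and $\varphi=z_+\phi$.

*The left side of (7).* The bias assumption gives $\mathbb E[y_i\mid a,T,J]=(A_i)_++o(1)$ uniformly. Since $|A_+-a_+|\le\zeta|G|$, we get $\overline{\mathbb E}[(y-a_+)G]\le\zeta+o(1)$. Therefore
$$\frac2\zeta\overline{\mathbb E}[fG]\ge-2\int\pi\,(\mu\phi)'-\frac23-O(\zeta)-o(1).$$

*The right side of (7).* Pointwise, $\chi y\ge y-\zeta$. Using the bias assumption again,
$$\overline{\mathbb E}[\phi(a)\chi y]\ge\int\mu\phi z_+-O(\zeta)-o(1).$$
Also $\overline{\mathbb E}(y-a_+)^2\le R+O(\zeta)$. Expanding $f^2$ and applying (8),
$$\overline{\mathbb E}f^2\le\int\pi\mu\phi\Big(\phi+\frac23z_+\Big)-\frac23\int\mu\phi z_++\frac R9+O(\zeta)+o(1).$$
Substituting both estimates in (7) yields
$$\frac R9\ \ge\ -\frac53+\frac23(4-2\kappa)+\int\pi\Psi-O(\zeta)-o(1).\tag{9}$$

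*Zero entries are rarely reported.* Each of the three hypotheses implies $\overline{\mathbb E}[\chi\mathbf 1\{A\le0\}]=o(1)$:

- if $N/s\to\infty$, this quantity is at most $R/(\zeta^2\lfloor N/s\rfloor)$ by (5);
- if $\mathcal M$ is zero-preserving, it is zero;
- if $\mathcal M$ is nonnegative, Markov's inequality bounds it by $\operatorname{bias}(\mathcal M)/(\zeta\sigma)$.

The density of $A_i$ is $\mathbb E\mu(z-\zeta G_1)$. Since $\mu$ is Lipschitz, the central limit theorem shows that this density converges uniformly to a strictly positive continuous function. So the integral of $\pi$ over $\operatorname{supp}\mu\cap(-\infty,0]$ is $o(1)$. By (6), $\int\pi\Psi\ge-o(1)$.

Now (9) gives $\liminf R/9\ge1-\frac43\kappa-O(\zeta)$. Let $\zeta\to0$ and then $\kappa\to0$. ∎

**Both constraints matter.** On a public support, the optimal constant is one. Indeed, take the input $\sigma\zeta G$ on that support and apply Lemma 4 to $f=Y/\sigma$. This gives $R_2/\sigma\ge1-\zeta-o(1)$, matching the Gaussian mechanism.

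With unknown support but no bias constraint, the constant is below three. Use the parameters of Theorem 1(a), and output $\operatorname{sign}(x_i)\sqrt{2V|\Pi_i|/3}$ in Step 4. A Poisson variable $P$ of mean $\nu>0$ satisfies $\mathbb E(\sqrt P-\sqrt\nu)^2\le\mathbb E(P-\nu)^2/\nu=1$. Hence $R_2\le(\sqrt6+o(1))\sigma$.

**Proof of Theorem 2(b).** Let $g=\lceil\Lambda/(2\varepsilon)\rceil\le b$ and $m=\lceil(200b/g)^2\rceil$. Plant
$$v_i=\frac g2\Big(T_i-\frac{\sqrt m}2\Big)_+ .$$
Since $T_i$ is symmetric and $\mathbb E|T_i|\ge\sqrt{m/3}$, we have $\mathbb Ev_i\ge3b$. Also $\mathbb Ev_i^2=O(b^2)$. Put $\chi_i=\mathbf 1\{Y_i>b\}$ and $u=\chi/\|\chi\|_2$, with $u=0$ if $\chi=0$.

We first bound the probability that $\chi_i=1$ for some $i$ with $v_i=0$. It is zero if $\mathcal M$ is zero-preserving. In the other case we may assume $R_p\le\sigma^2/b$, so that $R_p/b\le2s/\Lambda\le s$. Then (5) and $N\ge s^{p+3}$ bound this probability by $2/s$.

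Resampling $\xi^{(j)}$ changes $x$ by at most $g$ in each coordinate, and makes $u$ independent of the original $\xi^{(j)}$. Group privacy and Hoeffding's inequality give
$$\Pr\big(\langle u,\xi^{(j)}\rangle>\sqrt{2\Lambda}\big)\le e^{g\varepsilon}\Big(e^{-\Lambda}+\frac\delta\varepsilon\Big)\le\frac{7\sqrt\delta}\varepsilon\le\frac7s .$$
Outside all these events, $\chi_i=1$ implies $T_i>\sqrt m/2$, and so
$$\tfrac12\sqrt m\,\|\chi\|_2\le\langle u,T\rangle\le m\sqrt{2\Lambda}.$$
Since $\|\chi\|_2^2\le s$ always,
$$\mathbb E\sum_i\chi_i\le8m\Lambda+7m+2=O(sb^2/\sigma^2).\tag{10}$$

These few reports must carry the mean. As $\chi_iY_i\ge Y_i-b$, the bias bound gives $\mathbb E\sum_i\chi_iY_i\ge sb$. Cauchy–Schwarz and (10) give $\mathbb E\sum_i\chi_iv_i=O(sb^2/\sigma)$, which is at most $sb/2$ for small $c$. By Hölder's inequality,
$$\frac{sb}2\le\mathbb E\sum_i\chi_i(Y_i-v_i)\le s^{1/p}R_p\cdot\big(O(sb^2/\sigma^2)\big)^{1-1/p}.$$
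Rearranging proves the claim. ∎

## 5 Discussion

Low-bias release on an unknown support costs exactly nine times the Gaussian variance, and polynomially more in higher moments. Inequality (10) explains the design shared by Zhang's mechanism and ours. Privacy allows entries of size about $b$ to be reported only at rate $O(b^2/\sigma^2)$, and small bias then forces weights of order $\sigma^2/b$.

Three questions remain. First, our lower bounds do not cover estimators that inspect individual records and exploit a sampling model, so we do not claim that the logarithms in Theorem 3 are optimal. Second, Theorem 1 is asymptotic, and we have not determined the best constant at a fixed ratio of bias to $\sigma$. Third, Theorem 2 leaves the sharp constants for $p>2$ open.

## A Supporting lemmas for the mechanism

**Lemma 1 (Moments).** *Suppose $|x|_{(s+1)}\le\tau_0$. The outputs $Y_i=\mathcal M(x)_i$ of Algorithm 1 are independent, and $Y_i=0$ whenever $|x_i|\le\tau$. Moreover,*
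$$|\mathbb EY_i-x_i|\le\tau_1+V/W,\qquad \operatorname{Var}Y_i\le V.$$
*If $W<\infty$, then for $|t|<3/W$,*
$$\log\mathbb Ee^{t(Y_i-\mathbb EY_i)}\le\frac{Vt^2}{2(1-|t|W/3)}.\tag{11}$$
*If also $W^2\ge V$, then $\mathbb E|Y_i-\mathbb EY_i|^p\le C_pVW^{p-2}$ for every $p\ge2$.*

*Proof.* The test always passes, which gives the first two claims. For $\theta>0$, direct integration gives $\int y\lambda_\theta=\theta$ and $\int y^2\lambda_\theta=V$. The cap removes $\int_W^\infty y\lambda_\theta\le V/W$ from the mean, and $0\le|x_i|-\theta(|x_i|)\le\tau_1$. This proves the bias bound.

For $j\ge2$, the $j$-th cumulant of $Y_i$ has absolute value $\int_0^Wy^j\lambda_\theta\le VW^{j-2}$. This gives the variance bound. Summing the cumulant series with $j!\ge2\cdot3^{j-2}$ gives (11).

For even $p$, the central moment is a sum over partitions of $p$ objects into blocks of size at least two. A partition with $r$ blocks contributes at most $V^rW^{p-2r}\le VW^{p-2}$. Hölder's inequality interpolates between even orders. ∎

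**Lemma 2 (Divergence of the jump process).** *There is a universal $C_0$ with the following property. Let $\omega\ge2$, $\eta\le1/4$, and let $\theta,\theta'>0$ satisfy $|\log(\theta/\theta')|\le\eta/\omega$. Then the Poisson processes with intensities $\lambda_\theta$ and $\lambda_{\theta'}$ satisfy*
$$D_\omega\le(1+C_0\eta)\,\frac{9\omega(\theta-\theta')^2}{2V}.$$

*Proof.* The likelihood ratio is $e^{\int(\lambda_{\theta'}-\lambda_\theta)}\prod_{y\in\Pi}\lambda_\theta(y)/\lambda_{\theta'}(y)$. Taking its $\omega$-th moment under $\lambda_{\theta'}$ gives
$$(\omega-1)D_\omega=\int\big(\lambda_\theta^\omega\lambda_{\theta'}^{1-\omega}-\omega\lambda_\theta+(\omega-1)\lambda_{\theta'}\big).$$
Write $\theta=\theta'(1+z)$, so that $\omega|z|\le2\eta\le1/2$. The integral equals $\frac{3\theta'^2}{2V}F(z)$, where
$$F(z)=\frac{(1+z)^{4\omega}}{(1+\omega z)^2}-\omega(1+z)^2+\omega-1.$$
We have $F(0)=F'(0)=0$ and
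$$F''(z)=\frac{(1+z)^{4\omega}}{(1+\omega z)^2}\left[\frac{4\omega(4\omega-1)}{(1+z)^2}-\frac{16\omega^2}{(1+z)(1+\omega z)}+\frac{6\omega^2}{(1+\omega z)^2}\right]-2\omega .$$
Throughout $\omega|z|\le2\eta$, this equals $6\omega(\omega-1)+O(\eta\omega^2)$. Since $\omega\ge2$, Taylor's theorem gives $F(z)\le3\omega(\omega-1)(1+C_0\eta)z^2$. ∎

**Lemma 3 (Matrix fluctuation).** *In the proof of Theorem 3, for each $S$ conditioned on there,*
$$\Pr\Big(\|\widehat\Sigma-\mathbb E[\widehat\Sigma\mid S]\|_{\rm op}>3\Delta\sqrt{kVH}\ \Big|\ S\Big)\le\beta/2.$$

*Proof.* For a support position $e=(i,j)$, let $E_e$ have ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Its eigenvalues lie in $\{0,\pm1\}$, and $\sum_eE_e^2\preceq kI$. Put $Z_e=(Y_e-\mathbb EY_e)E_e$, and let $g(t)$ be the right side of (11). Then $\mathbb Ee^{\pm tZ_e}\preceq e^{g(t)E_e^2}$ for $0<t<3/W$.

For independent summands satisfying this condition, Tropp (2012, Corollary 3.7) gives
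$$\Pr\Big(\Big\|\sum_eZ_e\Big\|_{\rm op}\ge r\Big)\le2d\inf_te^{-tr+kg(t)}\le2d\exp\Big(-\frac{r^2}{2(kV+Wr/3)}\Big).$$
At $r=3\sqrt{kVH}$ we have $Wr/3=kV$, so the bound is at most $2de^{-H}=\beta/2$. ∎

## B Supporting lemmas for the lower bounds

**Lemma 4 (Tracing with a sharp constant).** *Fix $\varepsilon,\zeta>0$. Let $\delta\to0$ with $\Lambda=o(s)$, and put $m=\lceil4\zeta^2\sigma^2\rceil$. Let $f\in\mathbb R^s$ be a randomized function of $T$ and of side information independent of the $\xi^{(j)}$. Suppose that, for each value of the side information, the laws of $f$ at $T$ and $T'$ are $(\varepsilon,\delta)$-close whenever $\|T-T'\|_\infty\le2$. If $\mathbb E\|f\|_2^2=O(s)$, then*
$$\frac1s\,\mathbb E\langle f,G\rangle\le\zeta\Big(\frac1s\,\mathbb E\|f\|_2^2\Big)^{1/2}+o(1).$$

*Proof.* **Reduction to a tail bound.** Clip each $f_i$ to $[-M,M]$, for a fixed $M$. This does not increase the right side. By Hölder's inequality with exponents $2,4,4$, it changes the left side by $O(M^{-1/2})$. We therefore assume $\|f\|_\infty\le M$ and let $M\to\infty$ at the end. Set
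$$u=\frac f{(\|f\|_2^2+s/M)^{1/2}},\qquad\vartheta=\frac Tm,\qquad Q=\langle u,\vartheta\rangle,\qquad q_0=\frac\varepsilon{\sqrt{8\Lambda}} .$$
Then $\|u\|_2\le1$ and $\|u\|_\infty=O(s^{-1/2})$. We claim that, for every fixed $\rho>0$,
$$\Pr\big(Q>(1+2\rho)q_0\big)\to0.\tag{12}$$

Since $\sqrt m\,q_0=(1+o(1))\zeta\sqrt s$, outside the event in (12) we have
$$\frac1s\langle f,G\rangle\le(1+2\rho+o(1))\,\zeta\Big(\frac{\|f\|_2^2}s+\frac1M\Big)^{1/2}.$$
The event itself contributes $o(1)$, because $|\langle f,G\rangle|/s\le M\|G\|_2/\sqrt s$ has bounded second moment. Jensen's inequality, followed by $\rho\to0$ and $M\to\infty$, proves the lemma from (12).

**The tilted test.** Fix $\gamma\in(1/(1+\rho),1)$, and put $t=\gamma\sqrt{2\Lambda}$ and $K=e^{\gamma\Lambda}$. Then $t\to\infty$, $t\|u\|_\infty=o(1)$ and $K\delta=o(1)$. Write $\xi=\xi^{(1)}$. For $w\ge(1+\rho)q_0$, define
$$L(\xi)=\prod_i(1+tu_i\xi_i),\qquad
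\Phi(T,\xi,u)=L(\xi)\,\mathbf 1\Big\{\frac{\langle u,T\rangle}m>w,\ |\langle u,\xi\rangle|\le2t,\ L(\xi)\le K\Big\}.$$
For large $s$, we have $0\le\Phi\le K$.

Flipping $\xi$ replaces $T$ by $T-2\xi$. Apply privacy with all signs and the side information fixed, and then use the symmetry of $\xi$. This gives
$$\mathbb E\,\Phi(T,\xi,u)\le e^\varepsilon\,\mathbb E\,\Phi(T-2\xi,-\xi,u)+K\delta,\tag{13}$$
where $u$ is generated from $T$ on both sides. Conditional on $(T,u)$, the coordinates of $\xi$ are independent with means $\vartheta_i$. Write $P(w)=\Pr(Q>w)$.

**The right side of (13).** We have $\Phi(T-2\xi,-\xi,u)\le L(-\xi)\mathbf 1\{Q>w-4t/m\}$ and
$$\mathbb E[L(-\xi)\mid T,u]=\prod_i(1-tu_i\vartheta_i)\le e^{-tQ}.$$
As $t^2/m=o(1)$, the right side is at most $(1+o(1))e^{\varepsilon-tw}P(w-4t/m)+o(1)$.

**The left side of (13).** By Chebyshev's inequality, $\|T\|_2^2\le2sm$ with probability at least $1-2/s$. Fix such a $T$ and any $u$. Then $\|\vartheta\|_2^2=O(1/\Lambda)$, and
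$$\mathbb E[L(\xi)\mid T,u]=\prod_i(1+tu_i\vartheta_i)\ge\exp\big(tQ-t^2\|u\|_\infty^2\|\vartheta\|_2^2\big)=(1-o(1))e^{tQ}.$$

Tilt the conditional law of $\xi$ by $L$. Its coordinates remain independent, now with means $(\vartheta_i+tu_i)/(1+tu_i\vartheta_i)$. Under this law, $\langle u,\xi\rangle$ has mean $t\|u\|_2^2+o(t)$ and variance at most one. So, with tilted probability at least $1-1/t$, we have $|\langle u,\xi\rangle|\le t\|u\|_2^2+o(t)\le2t$. On the same event,
$$\log L(\xi)\le t\langle u,\xi\rangle-(1-o(1))\frac{t^2\|u\|_2^2}2\le(\gamma^2+o(1))\Lambda\le\log K .$$
The two truncations in $\Phi$ thus remove only an $o(1)$ fraction of the conditional expectation. The left side is at least $(1-o(1))e^{tw}(P(w)-2/s)$.

**Iteration.** We have $2tw\ge\gamma(1+\rho)\varepsilon=\varepsilon+2c$ for a constant $c>0$. The two estimates therefore give, uniformly in $w\ge(1+\rho)q_0$,
$$P(w)\le e^{-c}P(w-4t/m)+o(1).$$
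Starting from $w=(1+2\rho)q_0$, we can apply this $j=\lfloor\rho q_0m/(4t)\rfloor=\Theta(s)$ times. The resulting bound $e^{-cj}+o(1)/(1-e^{-c})$ tends to zero, which proves (12). ∎

**Lemma 5 (A prior spread over scales).** *For each $\kappa\in(0,1)$, there are a smooth, compactly supported probability density $\mu$ and a function $\phi$, smooth and positive on a neighborhood of its support, that satisfy (6).*

*Proof.* Let $z_1=\sqrt\kappa/2$ and $0<z_0<z_1$. Choose a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $[-z_0/2,2z_1]$, equals one on $[0,z_1]$, and is nonincreasing on $[0,\infty)$. With $c$ a normalizing constant, set
$$\mu(z)=\frac{c\,\psi(z)}{z+z_0},\qquad\phi(z)=\frac{4-\kappa}{z+z_0}.$$
For $z\ge0$, the inequality $\psi'\le0$ gives $-2(\mu\phi)'\ge4\mu\phi/(z+z_0)$. Hence
$$\Psi(z)\ge\mu\phi\Big(\frac\kappa{z+z_0}-\frac23z\Big)\ge0,$$
because $\frac23z(z+z_0)\le4z_1^2=\kappa$ on $[0,2z_1]$.

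For the integral condition, note that $1/c\ge\log(z_1/z_0)$ and
$$1-\int\mu(z)\frac{z_+}{z+z_0}\,dz\le c\int_{-z_0/2}^0\frac{dz}{z+z_0}+c\int_0^\infty\frac{z_0\,dz}{(z+z_0)^2}=c(1+\log2).$$
Thus $\int\mu\phi z_+\to4-\kappa$ as $z_0\to0$, and any sufficiently small $z_0$ works. ∎
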